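# SHORT PROOFS OF POLYNOMIAL SAMPLE COMPLEXITY FOR PARTITION FUNCTION ESTIMATION OF GIBBS RANDOM FIELD IMAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the main result of Potamianos and Goutsias: given exact Gibbs samples, their *Algorithms [B]* estimate the partition function of a Gibbs random field with bounded local interactions from a number of samples polynomial in the image size. The result has three parts, their Theorems 3, 4, and 5. We prove all three, for the same estimators and with constants at least as good as every one they print. For the integration method, one Cauchy estimate and polynomial interpolation control the bias, without a Romberg remainder formula or an expansion of cumulants. For the two product methods, one line bounds the mean square error of the logarithm. Neither argument uses a union bound, or independence between samples from different measures. At fixed accuracy and confidence, the same arguments lower the sample bounds from at least quartic to quadratic in the image size, and to linear when all samples are independent.

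## 1. Introduction

The likelihood of a Gibbs random field (GRF) image involves a *partition function*, a sum with exponentially many terms that is usually estimated by simulation. Potamianos and Goutsias [1] divide the estimators into Algorithms [A], which sample one measure, and Algorithms [B], which sample a sequence of measures. Their account of the first class reviews earlier work and is not our subject. Their main result is that the second class has polynomial sample complexity. It covers the second Ogata-Tanemura method [2] (Theorem 3 of [1]), the Jerrum-Sinclair method [3], [4] (Theorem 4), and a generalization of the latter (Theorem 5). The statements appear without proofs, and details are referred to the report [5], which we have not seen.

The Jerrum-Sinclair method has received much attention. Dyer and Frieze [6] bound the variance of a product estimator as a whole. Near-linear sample bounds for related schemes appear in [7]-[9]. The simplest recent analysis known to us is that of Guo, Liu, Yang, Yin, and Zhang [10], who credit Feng with the idea of treating the whole product; there, the second moments of neighboring stages cancel. We borrow this cancellation in an additive form. For the integration method, Holzmüller and Bach [11] analyze a variant with random temperatures. We know of no later proof for the Romberg estimator of [1].

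Section 2 fixes the notation. In Section 3, we prove Theorems 3 and 4 of [1]. Section 4 gives sharper sample bounds and compares our proofs with the known ones. Theorem 5 of [1] follows in Section 5, and Section 6 concludes.

## 2. Partition Functions and Accuracy

Let $\Omega=E^{MN}$ be the set of images on an $M\times N$ lattice, where $E$ has $R$ elements. A *local transfer function* (LTF) $\sigma$ assigns a function $\sigma_{ij}:E^4\to(0,\infty)$ to each site. With any fixed boundary convention, put

$$A_\sigma(\mathbf h)=\prod_{i,j}\sigma_{ij}(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}),\qquad Z(\sigma)=\sum_{\mathbf h\in\Omega}A_\sigma(\mathbf h). \tag{1}$$

The Gibbs measure is $A_\sigma/Z(\sigma)$. The extreme values of the LTF are denoted by $\sigma_{\min}$ and $\sigma_{\max}$. At temperature $T$, the weight is $A_T=e^{-U/T}$, where $U$ is the energy, and the partition function is $Z_T$. In particular, $Z_\infty=R^{MN}$.

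Each method below estimates the logarithm $\Delta$ of a ratio of two partition functions, to which likelihood estimation reduces [1]. Given $0<\varepsilon,\xi<1$, we require

$$\Pr\big[\,|\hat\Delta-\Delta|\le\varepsilon\,\big]\ge1-\xi. \tag{2}$$

This is condition (8) of [1], with the common factor $1/MN$ removed.

A *batch* is a nonempty collection of exact i.i.d. samples from one Gibbs measure. Different batches may have any joint distribution, unless we say otherwise. The *cost* is the total number of samples. In $O(\cdot)$ statements, $\varepsilon$, $\xi$, the target temperature, and the order of integration are fixed. As in [1], the LTFs are then assumed bounded away from $0$ and $\infty$, uniformly in $M$ and $N$.

## 3. Sample Complexity of Algorithms [B]

### B-1. The Second Ogata-Tanemura Method [2].

Fix a target temperature $T_1$, and let $X=-U/T_1$. By (1), with the LTF taken at temperature $T_1$,

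$$|X|\le B:=MN\max\{|\ln\sigma_{\max}|,|\ln\sigma_{\min}|\}.$$

We assume that $X$ is not constant, since otherwise one sample gives the exact answer. For complex $z$, define

$$G(z)=\sum_{\mathbf h}e^{zX(\mathbf h)},\qquad m(z)=G'(z)/G(z).$$

For real $t$, the numbers $m(t)$ and $v(t)=m'(t)$ are the mean and variance of $X$ under the measure $e^{tX}/G(t)$, which has temperature $T_1/t$. Moreover,

$$\Delta=\ln\frac{Z_{T_1}}{R^{MN}}=\int_0^1m(t)\,dt.$$

Let $RO(1,n)$ be the trapezoidal rule with $n$ cells for this integral. The Romberg rules are defined by

$$RO(k+1,n)=\frac{4^k\,RO(k,n)-RO(k,n/2)}{4^k-1}. \tag{3}$$

Fix $s\ge1$ and a positive multiple $\eta$ of $2^{s-1}$. Put $t_i=i/\eta$, and write $RO(s,\eta)=\sum_{i=0}^\eta w_i\,m(t_i)$. The estimator (28) of [1] is, in our normalization,

$$\hat\Delta=\sum_{i=0}^{\eta}w_i\,\hat m_i, \tag{4}$$

where $\hat m_i$ is the average of $X$ over a batch of size $K_i$ at temperature $T_1/t_i$.

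Cut $[0,1]$ into *panels* of length $L=2^{s-1}/\eta$. Every trapezoidal sum used by $RO(s,\eta)$ splits over the panels, so $RO(s,\eta)$ applies one and the same rule to each panel. The following properties of that rule are classical [12]. We include a proof for completeness.

**Lemma 1:** *The panel rule is exact for polynomials of degree less than $2s$, and its weights are positive. Also, $\sum_iw_i=1$ and $w_i\le3/(2\eta)$.*

**Proof:** By (3), the rule is $\sum_j\lambda_jS_j$, where $S_j$ is the trapezoidal rule with step $2^j/\eta$, and

$$p(x)=\sum_{j=0}^{s-1}\lambda_jx^j=\prod_{k=1}^{s-1}\frac{1-4^{-k}x}{1-4^{-k}}.$$

On $e^{ut}$, the trapezoidal rule with step $H$ returns the integral times $(uH/2)\coth(uH/2)$, as one checks on a single cell. This factor is an even power series in $uH$ with constant term $1$. Since $p(1)=1$ and $p(4^k)=0$ for $0<k<s$, the panel rule returns the integral times $1+O(u^{2s})$. Comparing powers of $u$ gives exactness, and hence $\sum_iw_i=1$.

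The $\lambda_j$ alternate in sign. Since $\sum_{k\ge1}4^{-k}=1/3$, they satisfy $|\lambda_{j+1}|\le|\lambda_j|/3$ and $0<\lambda_0\le3/2$. All partial sums of $\sum_j2^j\lambda_j$ therefore lie in $(0,3/2]$. Each weight of the panel rule is such a sum divided by $\eta$, and is halved at the ends of the panel. ∎

We also use the elementary error bound for Chebyshev interpolation [13, Ch. 3]. If $\varphi$ is $C^n$ on an interval of length $L$, its interpolant $q$ at the $n$ Chebyshev nodes has degree less than $n$ and satisfies

$$|\varphi-q|\le2\,(L/4)^n\,\max|\varphi^{(n)}|/n!. \tag{5}$$

This is Lagrange's remainder formula, with the node polynomial written as $2(L/4)^n\cos n\theta$. Our first theorem follows.

**Theorem I:** *Let $c_s=4^{(s-1)(s-2)}$. Estimator (4) satisfies (2), provided that:*

1. *$\eta$ is a multiple of $2^{s-1}$ with $\eta\ge(c_s/\varepsilon)^{1/(2s)}B^{1+1/(2s)}$; and*
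2. *$K_i\ge4v(t_i)/(\xi\varepsilon^2)$, for $i=0,\dots,\eta$.*

**Proof:** Let $|\operatorname{Im}z|\le1/B$ and $t=\operatorname{Re}z$. Each term of $G(z)$ has argument in $[-1,1]$, and $\cos1>1/2$. Thus $|G(z)|\ge G(t)/2$, while $|G'(z)|\le B\,G(t)$. It follows that $m$ is analytic on this strip, with $|m|\le2B$. Cauchy's estimate gives $|m^{(2s)}|/(2s)!\le2B^{2s+1}$ on the real line.

By (5), on each panel $m$ is within $4B(BL/4)^{2s}$ of a polynomial of degree less than $2s$. The panel rule and the integral agree on that polynomial, and both are positive with total mass $L$. Summing over the $1/L$ panels,

$$|RO(s,\eta)-\Delta|\le8B\Big(\frac{BL}{4}\Big)^{2s}=\frac{c_sB^{2s+1}}{2\eta^{2s}}\le\frac\varepsilon2. \tag{6a}$$

By convexity of the square,

$$\mathbf E\big[(\hat\Delta-RO(s,\eta))^2\big]\le\sum_iw_i\frac{v(t_i)}{K_i}\le\frac{\xi\varepsilon^2}{4}. \tag{6b}$$

Chebyshev's inequality now gives (2). ∎

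This contains Theorem 3 of [1]. That theorem takes the least $\eta$ satisfying condition 1, with a positive constant $f_{2s}$ in place of $c_s$. It specifies four of these constants, and ours are no larger:

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $f_{2s}$ in [1] | 1 | 5/3 | 1784/45 | 7394 |
| $c_s$ | 1 | 1 | 16 | 4096 |

For $s\ge5$ it asserts only that a constant exists, and $c_s$ is one. Its batch sizes are $\lceil4a_{s,i}\,\eta\,v(t_i)/(\xi\varepsilon^2)\rceil$, with $a_{s,i}\in\{1,2\}$. These meet condition 2 with a factor $\eta$ to spare. The orders of growth stated there follow from $v\le B^2$ and $B=O(MN)$.

### B-2. The Jerrum-Sinclair Method [3], [4].

Let $A_0,\dots,A_\eta$ be any positive functions on $\Omega$, with sums $Z_l$ and measures $\pi_l=A_l/Z_l$. Write $\mathbf E_l$ and $\mathbf{Var}_l$ for the mean and variance under $\pi_l$. Put $g_l=A_{l+1}/A_l$ and $\mu_l=Z_{l+1}/Z_l$. Since $g_l\pi_l=\mu_l\pi_{l+1}$,

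$$\mathbf E_l[g_l]=\mu_l,\qquad \mathbf E_l[g_l^2]=\mu_l\,\mathbf E_{l+1}[g_l]. \tag{7}$$

Let $Y_l$ be the average of $g_l$ over a batch from $\pi_l$. The method estimates $\Delta=\ln(Z_\eta/Z_0)$ by

$$\hat\Delta=\sum_{l=0}^{\eta-1}\ln Y_l. \tag{8}$$

Suppose that the list $g_0,\dots,g_{\eta-1}$ consists of $r$ blocks of consecutive identical functions. One may always take $r=\eta$.

**Theorem II:** *Suppose that $\max g_l\le d\min g_l$ for every $l$, and that every batch has size at least $K\ge 1$. Then estimator (8) satisfies*

$$\mathbf E\big[(\hat\Delta-\Delta)^2\big]\le\frac{\eta r(d-1)}{K}. \tag{9}$$

*In particular, (2) holds when $K\ge\eta r(d-1)/(\xi\varepsilon^2)$.*

**Proof:** Multiplying the $A_l$ by constants changes neither the $\pi_l$ nor $\hat\Delta-\Delta$. We may therefore assume $1\le g_l\le d$, so that $Y_l\ge1$. Let $D_l=\ln(Y_l/\mu_l)$. The exponential series shows that $x^2\le e^x+e^{-x}-2$. Together with (7), this gives

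$$\mathbf E[D_l^2]\le\mathbf E\Big[\frac{(Y_l-\mu_l)^2}{Y_l\,\mu_l}\Big]\le\frac{\mathbf{Var}_l[g_l]}{K\mu_l}=\frac{\mathbf E_{l+1}[g_l]-\mathbf E_l[g_l]}{K}. \tag{10}$$

Over one block, the right side telescopes to at most $(d-1)/K$. Since $(\hat\Delta-\Delta)^2=(\sum_lD_l)^2\le\eta\sum_lD_l^2$, we obtain (9). Markov's inequality gives the last claim. ∎

This contains Theorem 4 of [1]. There, $\eta=\lceil MN/T_1\rceil$ and $A_l=e^{-\beta_lU}$, with $\beta_l=l/MN$ for $l<\eta$ and $\beta_\eta=1/T_1$. Each $g_l$ is $e^{-U}$ raised to a power in $(0,1/MN]$. By (1), we may take $d=\sigma_{\max}/\sigma_{\min}$, with the LTF at temperature one. Only the last step can differ from the others, so $r\le\min\{2,\eta\}$. Because $1-e^{-x}\le x$, the batch size prescribed in [1] is large enough:

$$\Big\lceil\frac{\eta\,d}{\xi\,(1-e^{-\varepsilon/\eta})^2}\Big\rceil\ \ge\ \frac{\eta^3d}{\xi\varepsilon^2}\ \ge\ \frac{\eta r(d-1)}{\xi\varepsilon^2}. \tag{11}$$

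The left side is $O((MN)^3)$, as stated in [1], while the right side is $O(MN)$.

## 4. Sharper Bounds and Comparisons

The two corollaries below are not needed for the theorems of [1].

### A. Algorithm [B-1].

**Corollary 1:** *In Theorem I, the lower bound on $\eta$ may be replaced by $\eta\ge2^{s+1}B/\varepsilon$. If the batches are independent, condition 2 may be replaced by $K_i\ge6v(t_i)/(\eta\xi\varepsilon^2)$. Consequently, (2) can be met at cost $O((MN)^2)$, and at cost $O(MN)$ with independent batches.*

**Proof:** The function $m$ is increasing, with values in $[-B,B]$. On a panel $[a,a+L]$, both the rule and the integral lie between $Lm(a)$ and $Lm(a+L)$. The total bias is thus at most $2BL\le\varepsilon/2$, which replaces (6a). For independent batches, the left side of (6b) equals $\sum_iw_i^2v(t_i)/K_i$. This is at most $\xi\varepsilon^2/4$, because $\sum_iw_i^2\le3/(2\eta)$.

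For the cost, take the least admissible $\eta\ge2^{s+1}B/\varepsilon$. The derivative $v'$ is the third central moment of $X$, so $|v'|\le2Bv$. Since $\eta\ge4B$, we have $v(t_i)\le e^{1/2}v(t)\le2v(t)$ on $[t_i,t_i+1/\eta]$. Therefore,

$$\sum_{i=0}^\eta v(t_i)\le2\eta\int_0^{1+1/\eta}m'(t)\,dt\le4B\eta.$$

The least admissible $K_i$ sum to at most $\eta+1+16B\eta/(\xi\varepsilon^2)$ in general, and to at most $\eta+1+24B/(\xi\varepsilon^2)$ for independent batches. ∎

As in [1], these batch sizes depend on the variances $v(t_i)$. Bracketing the integral by monotonicity is a known device; see, for example, [14].

The constants printed in [1] suggest how Theorem 3 was first proved. Up to rounding in the last case, they equal

$$2\cdot\frac{2^{s(s-1)}|b_{2s}|}{(2s)!}\cdot\sum_{P}(|P|-1)!,$$

where $b_{2s}$ is a Bernoulli number and $P$ runs over the partitions of a set of $2s+1$ elements. The middle factor is the constant in the sharp Romberg remainder formula [12], which rests on the Euler-Maclaurin expansion and a sign analysis of its kernel. The last factor arises when the cumulant $m^{(2s)}$ is expanded in moments.

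Theorem I needs neither result. It computes no higher derivative, and it uses only the exactness and positivity of the rule. Its ingredients are familiar: bounding quadrature error by polynomial approximation is classical, and deriving such approximations from a zero-free region of the partition function is the idea behind Barvinok's method [15].

### B. Algorithm [B-2].

**Corollary 2:** *If the batches in Theorem II are independent, then (2) holds when $K\ge2r(d-1)/(\xi\varepsilon^2)$.*

**Proof:** Let $\rho_l=\mathbf E[e^{D_l}+e^{-D_l}-2]$, which is the second member of (10). Then $\rho=\sum_l\rho_l\le r(d-1)/K\le\xi\varepsilon^2/2$. From $\mathbf E[e^{D_l}]=1$ and $e^x\ge1+x$, we get $0\le-\mathbf E[D_l]\le\rho_l$. By independence,

$$\mathbf E\big[(\hat\Delta-\Delta)^2\big]=\sum_l\mathbf{Var}[D_l]+\Big(\sum_l\mathbf E[D_l]\Big)^2\le\rho+\rho^2\le\xi\varepsilon^2.$$

Markov's inequality gives (2). ∎

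With the schedule of [1], the cost is therefore $O((MN)^2)$ in general and $O(MN)$ for independent batches. The linear bound can also be obtained by the methods of [9], [10], and we do not claim it as new.

Two earlier routes lead to Theorem 4 of [1]. The first is visible in the left side of (11). It bounds each relative variance, assigns error $\varepsilon/\eta$ and failure probability $\xi/\eta$ to each stage, converts logarithmic error to relative error, and combines $\eta$ tail estimates by a union bound. Its cost is quartic.

The second route [6]-[10] multiplies the second moments of the stages, which requires independence. For a product of averages such as $e^{\hat\Delta}$, it needs a further inequality to take $K$ out of that product, as in [9, Theorem 8]. It then converts relative error to logarithmic error.

Both routes are already short, so the saving is smaller here than for Algorithm [B-1]. Inequality (10) bounds the logarithmic error directly. This removes the allocation of errors, the union bound, the product of moments, and the conversion. For the batch sizes of [1], even the telescoping can be omitted, since (11) holds with $r=\eta$.

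## 5. The Generalized Algorithm [B-2]

Likelihood ratios call for $\Delta=\ln[Z(\sigma^{(1)})/Z(\sigma^{(0)})]$, where $\sigma^{(0)}$ and $\sigma^{(1)}$ are two arbitrary LTFs. Scheme (42) of [1] is estimator (8) with

$$\eta=MN,\qquad A_l=A_{\sigma^{(1)}}^{\,l/\eta}\,A_{\sigma^{(0)}}^{\,1-l/\eta}. \tag{12}$$

Let $d=\max(\sigma^{(1)}/\sigma^{(0)})\cdot\max(\sigma^{(0)}/\sigma^{(1)})$, where both maxima run over all sites and all arguments.

**Theorem III:** *Scheme (8), (12) satisfies (2) in either of the following cases:*

1. *every batch has size at least $MN(d-1)/(\xi\varepsilon^2)$; or*
2. *the batches are independent, and each has size at least $2(d-1)/(\xi\varepsilon^2)$.*

**Proof:** Every $g_l$ equals $(A_{\sigma^{(1)}}/A_{\sigma^{(0)}})^{1/MN}$, so $r=1$. By (1), this function is a geometric mean of values of $\sigma^{(1)}/\sigma^{(0)}$. Its maximum is thus at most $d$ times its minimum. Case 1 follows from Theorem II, and case 2 from Corollary 2. ∎

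By (11), case 1 contains Theorem 5 of [1]. We read the factor $e^{-\xi/\eta}$ printed in that theorem as $e^{-\varepsilon/\eta}$, in agreement with Theorem 4 of [1]. Otherwise, the batch size would not depend on the accuracy.

## 6. Conclusions

Given exact Gibbs samples, the polynomial complexity of Algorithms [B] rests on two short estimates. For the integration method, the mean energy extends to a bounded analytic function on a strip, and is therefore close to a polynomial on each panel. For the product methods, the mean square logarithmic error of a stage is bounded by the difference of two Gibbs averages in (10). These estimates give Theorems 3, 4, and 5 of [1] in full. For uniformly bounded LTFs and fixed accuracy and confidence, they also give quadratic cost under arbitrary dependence between batches, and linear cost under independence. As in [1], the work needed to produce a Gibbs sample is not counted.

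## References

[1] G. Potamianos and J. Goutsias, "A unified approach to Monte Carlo likelihood estimation of Gibbs random field images," Dept. of Electrical and Computer Engineering, The Johns Hopkins University.

[2] Y. Ogata, "A Monte Carlo method for an objective Bayesian procedure," *Ann. Inst. Statist. Math.*, vol. 42, pp. 403-433, 1990.

[3] M. Jerrum and A. Sinclair, "Polynomial-time approximation algorithms for the Ising model," *SIAM J. Comput.*, vol. 22, pp. 1087-1116, 1993.

[4] C.J. Geyer and E.A. Thompson, "Constrained Monte Carlo maximum likelihood for dependent data," *J. Roy. Statist. Soc. B*, vol. 54, pp. 657-699, 1992.

[5] G. Potamianos and J. Goutsias, "Analysis of stochastic simulation algorithms for partition function estimation of Gibbs images," Technical Report JHU/ECE 93-05, 1993.

[6] M. Dyer and A. Frieze, "Computing the volume of convex bodies: a case where randomness provably helps," *Proc. Symp. Appl. Math.*, vol. 44, pp. 123-169, 1991.

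[7] D. Štefankovič, S. Vempala, and E. Vigoda, "Adaptive simulated annealing: a near-optimal connection between sampling and counting," *J. ACM*, vol. 56, article 18, 2009.

[8] M. Huber, "Approximation algorithms for the normalizing constant of Gibbs distributions," *Ann. Appl. Probab.*, vol. 25, pp. 974-985, 2015.

[9] D.G. Harris and V. Kolmogorov, "Simple parallel estimation of the partition ratio for Gibbs distributions," arXiv:2505.18324, 2025.

[10] H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang, "Optimal simulated annealing for partition function estimation," arXiv:2609.20337, 2026.

[11] D. Holzmüller and F. Bach, "Convergence rates for non-log-concave sampling and log-partition estimation," arXiv:2303.03237, 2023.

[12] F.L. Bauer, H. Rutishauser, and E. Stiefel, "New aspects in numerical quadrature," *Proc. Symp. Appl. Math.*, vol. 15, pp. 199-218, 1963.

[13] P.J. Davis, *Interpolation and Approximation*. New York: Blaisdell, 1963.

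[14] N. Friel, M. Hurn, and J. Wyse, "Improving power posterior estimation of statistical evidence," *Statistics and Computing*, vol. 24, pp. 709-723, 2014.

[15] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Cham: Springer, 2016.
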